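\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\Dgm}{Dgm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\coker}{coker}

\title{\Large\bf A Pointwise Proof of Stability for\\ Persistent Homology Rank Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank functions represent persistent homology in a form suited to functional data analysis. Wang, Garc\'ia-Redondo, Faug\`ere, Henselman-Petrusek and Monod proved that they are locally Lipschitz in $L^1$ and locally $1/2$-H\"older in $L^2$ with respect to the 1-Wasserstein distance. In this paper, we give a simpler proof of their theorem. We bound the squared difference of two rank functions by a sum of two products of one-variable functions, and integrate. The argument needs no plane geometry and no case distinctions, covers all $1\le p\le 2$ at once, and gives smaller constants. It also yields their bottleneck estimate for truncated rank functions, as well as a stability bound for multiparameter rank invariants.
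\end{abstract}

\section{Introduction}

Persistent homology summarizes a dataset by recording the scales at which its topological features appear and disappear. The record is usually kept as a \emph{barcode} or \emph{persistence diagram}. The \emph{rank function} carries the same information as a function of two real variables, so it can be placed in a Hilbert space and studied with the tools of functional data analysis \citep{robins}. For such an analysis to be meaningful, nearby diagrams must have nearby rank functions.

This guarantee is the main theorem of \citet{wang}: for $p=1,2$, the $L^p$ distance between rank functions is locally bounded by a constant times the $1/p$-th power of the 1-Wasserstein distance between diagrams. Their proof proceeds bar by bar. The rank function of a bar is the indicator of a triangle, and they estimate the area of the symmetric difference of two triangles according to their relative position. The estimates are then assembled separately for each value of $p$.

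In our work, we sum over the bars \emph{before} taking any norm. The difference $F=|\beta^M-\beta^N|$ of two rank functions satisfies two pointwise bounds,
\[
F(x,y)\le B(x)+D(y)\qquad\text{and}\qquad F(x,y)\le\min\{u(x),u(y)\}.
\]
In the first, $B(x)$ counts the births that a matching moves across $x$, and $D(y)$ counts the deaths that it moves across $y$. In the second, $u$ is an upper bound for the dimensions of both modules. Multiplying them gives
\[
F(x,y)^2\le B(x)\,u(y)+u(x)\,D(y).
\]
The variables are now separated, and the theorem follows by integration.

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:stability} reviews earlier work and states the stability bounds, and Section~\ref{sec:multi} carries the main bound over to several parameters. Section~\ref{sec:discussion} compares the new proof with the original one. Complete proofs are in Appendix~\ref{app:proofs}, beginning with that of the main theorem.

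\section{Preliminaries: Persistent Homology}
\label{sec:prelim}

In this section, we recall the objects and metrics used by \citet{wang}.

\subsection{Persistence Modules, Barcodes, and Rank Functions}

A \emph{persistence module} $M$ is a functor from $(\R,\le)$ to vector spaces over a field. All modules in this paper are \emph{pointwise finite dimensional} (p.f.d.). Write $\R^{2+}=\{(x,y)\in\R^2:x\le y\}$.

\begin{definition}[Rank Function]
The \emph{rank function} of $M$ is $\beta^M(x,y):=\rank M(x\le y)$, for $(x,y)\in\R^{2+}$. In particular, $\beta^M(x,x)=\dim M(x)$.
\end{definition}

Every p.f.d.\ module is a direct sum of interval modules \citep{crawley}. The intervals $[b_i,d_i)$ are its \emph{bars}. The points $(b_i,d_i)$, together with the diagonal taken with infinite multiplicity, form its \emph{persistence diagram} $\Dgm(M)$. The rank of $M(x\le y)$ is the number of bars containing both $x$ and $y$:
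\begin{equation}
\label{eq:count}
\beta^M(x,y)=\sum_i\ind{b_i\le x}\,\ind{y<d_i}.
\end{equation}
Points of the diagonal may be included in this sum, since they contribute zero when $x\le y$.

As in \citet{wang}, the reference module $M$ has a finite number $m$ of bars, all bounded. We denote its \emph{maximum persistence} and \emph{total persistence} by
\[
R:=\max_i\,(d_i-b_i),\qquad L:=\sum_i(d_i-b_i)=\int_\R\dim M(x)\,dx,
\]
with $R=0$ if $m=0$. Note that $L\le mR$.

\begin{remark}
The module $N$ that we compare with $M$ may be any p.f.d.\ module. One-point bars affect the rank function only on the diagonal, a null set, and are discarded. Countably many bars remain, since each contains a rational number. For a bar that is open on the left or closed on the right, one changes the strictness of the corresponding inequality in \eqref{eq:count} and in the proofs; no integral is affected.
\end{remark}

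\subsection{Metrics}

\textbf{Metrics on Persistence Diagrams.} A \emph{matching} is a countable list of pairs $(b_i,d_i)\in\Dgm(M)$, $(b_i',d_i')\in\Dgm(N)$ that uses every off-diagonal point of either diagram as often as its multiplicity. Diagonal points may be used freely.

\begin{definition}
The \emph{cost} of a matching is
\[
w:=\sum_i\bigl(|b_i-b_i'|+|d_i-d_i'|\bigr).
\]
The \emph{1-Wasserstein distance} $W_1(\Dgm(M),\Dgm(N))$ is the infimum of $w$ over all matchings. The \emph{bottleneck distance} $d_B(\Dgm(M),\Dgm(N))$ is the infimum of $\sup_i\max\{|b_i-b_i'|,|d_i-d_i'|\}$.
\end{definition}

\textbf{Metrics on Rank Functions.} We write $\norm{\cdot}_p$ for the $L^p$ norm on $\R^{2+}$ with respect to Lebesgue measure, with no weight.

\section{$L^p$-Stability of Rank Functions}
\label{sec:stability}

In this section, we state our versions of the two stability results of \citet{wang}. We refer to their statements by the numbering of the arXiv version.

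\textbf{Earlier Approaches.} To our knowledge, the original proof is the only previous one that covers $p=2$. More is known for $p=1$. \citet{skraba} show that rank functions are 1-Lipschitz with respect to $W_1$ in an exponentially weighted $L^1$ norm. They treat the rank function as a sum of contributions of diagram points, that is, as a linear representation; see also \citet{divol}. Betti curves $x\mapsto\dim M(x)$ are likewise stable in $L^1$ with respect to $W_1$; see, for instance, \citet{dlotko}. \citet{zhao} study the $L^1$ distance between the rank functions of two single bars. By describing its balls case by case, they show that on bars of positive length it is locally Lipschitz equivalent to the length of the symmetric difference.

Our bound $F\le B+D$ is a pointwise form of the idea behind the weighted and Betti curve estimates, and our refinement for $p=1$ amounts to a weighted estimate in which the weight is the indicator of a strip. We claim no novelty for that idea. Our contribution is to multiply this bound by the dimension bound, which reaches $L^2$ without estimating the norm of any individual bar.

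\subsection{Stability Under the 1-Wasserstein Distance}

\begin{theorem}[1-Wasserstein Stability]
\label{thm:main}
Let $M$ have finitely many bars, all bounded, and let $N$ be a p.f.d.\ persistence module with $W:=W_1(\Dgm(M),\Dgm(N))<\infty$. Then
\begin{equation}
\label{eq:main}
\norm{\beta^M-\beta^N}_p^p\le(L+W)\,W\qquad\text{for all }1\le p\le2.
\end{equation}
For $p=1$, the total persistence may be replaced by the maximum persistence:
\begin{equation}
\label{eq:mainR}
\norm{\beta^M-\beta^N}_1\le(R+W)\,W.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~12 and Remark~13 of \citet{wang} assert that $\norm{\beta^M-\beta^N}_p\le C_{M,p}\,W^{1/p}$ for $p=1,2$ and $W\le1$, where
\[
C_{M,1}=2R+2,\qquad C_{M,2}=\max\{8m(R+1),\,2\}^{1/2}.
\]
For $W\le1$, Theorem~\ref{thm:main} gives the same inequalities with the smaller constants
\[
R+1\qquad\text{and}\qquad(L+1)^{1/2}\le(mR+1)^{1/2}.
\]
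It therefore contains their theorem, explicit constants included.
\end{remark}

Two examples show the limits of Theorem~\ref{thm:main}. First, let $M$ consist of $m$ copies of $[0,R)$ and $N$ of $m$ copies of $[0,R+\epsilon)$. Then $W=m\epsilon$, because no matching costs less than the difference in total persistence. The rank functions differ by $m$ on a set of area $R\epsilon+\epsilon^2/2$ and agree elsewhere, so
\[
\norm{\beta^M-\beta^N}_1=RW+\frac{W^2}{2m},\qquad
\norm{\beta^M-\beta^N}_2^2=LW+\frac{W^2}{2}.
\]
Thus the leading terms $RW$ for $p=1$ and $LW$ for $p=2$ cannot be improved in general. Second, let $N$ be obtained from any $M$ by adding $k$ copies of $[0,\epsilon/k)$. Then $W\le\epsilon$, while $\norm{\beta^M-\beta^N}_p^p=k^{p-2}\epsilon^2/2$. This is unbounded in $k$ when $p>2$, so the theorem does not extend beyond $p=2$.

\subsection{Stability Under the Bottleneck Distance}

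In \citet{wang}, the proof of the Wasserstein theorem relies on estimates from the proof of a bottleneck result, their Proposition~10. Here that result is a by-product. For $\delta>0$, the \emph{truncated rank function} is $\beta^M_\delta(x,y):=\beta^M(x,y)\,\ind{y>x+\delta}$.

\begin{proposition}[Bottleneck Stability]
\label{prop:bottleneck}
Let $M$ have $m<\infty$ bars, all bounded, and let $1\le p<\infty$ and $\delta>0$. If $N$ is p.f.d.\ and $d_B(\Dgm(M),\Dgm(N))<\delta/2$, then
\[
\norm{\beta^M_\delta-\beta^N_\delta}_p\le m\,(2R)^{1/p}\,d_B(\Dgm(M),\Dgm(N))^{1/p}.
\]
\end{proposition}

The corresponding constant in \citet[Remark~11]{wang} is $m(2R+2)^{1/p}$.

\section{Rank Functions in Multiparameter Persistent Homology}
\label{sec:multi}

\citet{wang} ask for an extension of their results to modules over $(\R^n,\preceq)$, where $\preceq$ is the product order. Such modules have no barcode in general, but the \emph{rank invariant} $\beta^M(x,y):=\rank M(x\preceq y)$ is still defined. Our proof of \eqref{eq:main} uses the matching only to produce $B$ and $D$. In several parameters, the following metric supplies these functions instead.

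\begin{definition}[Path Metric, \citealp{bss}]
Let $\mu$ be a $\sigma$-finite Borel measure on $\R^n$. Consider a zigzag of morphisms $f^1,\dots,f^k$ of p.f.d.\ modules joining $M$ to $N$, whose kernels and cokernels have measurable dimension functions. Its \emph{cost} is
\[
\sum_{j=1}^k\int_{\R^n}\bigl(\dim\ker f^j_x+\dim\coker f^j_x\bigr)\,d\mu(x).
\]
The \emph{path metric} $d_\mu(M,N)$ is the infimum of these costs.
\end{definition}

This metric was introduced as an algebraic counterpart of the 1-Wasserstein distance.

\begin{proposition}[Stability for Rank Invariants]
\label{prop:multi}
Let $M$ and $N$ be p.f.d.\ modules over $(\R^n,\preceq)$ with Borel measurable rank invariants. Suppose that $L_\mu:=\int\dim M\,d\mu$ and $d_\mu(M,N)$ are finite. Then, for $1\le p\le2$,
\[
\iint_{x\preceq y}\bigl|\beta^M(x,y)-\beta^N(x,y)\bigr|^p\,d\mu(x)\,d\mu(y)\le\bigl(L_\mu+d_\mu(M,N)\bigr)\,d_\mu(M,N).
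\]
\end{proposition}

The hypotheses hold, for example, when $M$ and $N$ are finitely presented and $\mu$ is Lebesgue measure on a bounded box or counting measure on a finite grid.

\section{Discussion}
\label{sec:discussion}

The original proof of 1-Wasserstein stability has four steps. It separates the points of $\Dgm(N)$ matched to the diagonal from the others. It reduces to single bars by Minkowski's inequality. It bounds the area between two triangles by examining three configurations. Finally, it sums these bounds in one chain of inequalities for $p=1$ and in another for $p=2$, where the Cauchy--Schwarz inequality brings in the number of bars.

None of these steps occurs in our proof. Beyond the counting formula \eqref{eq:count}, the proof of \eqref{eq:main} uses the inequality $|st-s't'|\le|s-s'|+|t-t'|$ for zeros and ones, the fact that a rank is at most a dimension, and Tonelli's theorem. It also accounts for the threshold $p=2$: each of the two variables of the rank function needs one integrable factor, and $F^2$ provides exactly two.

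For applications with several parameters, Proposition~\ref{prop:multi} compares modules and not the data behind them. Bounding $d_\mu$ under perturbations of a point cloud, for the degree--Rips and height--Rips bifiltrations used by \citet{wang}, is a separate question that we have not addressed.

\appendix

\section{Proofs}
\label{app:proofs}

Throughout, $F:=|\beta^M-\beta^N|$. All sums and integrals have nonnegative terms, so their order may be exchanged.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove both bounds with $W$ replaced by the cost $w<\infty$ of an arbitrary matching. Put
\[
B(x):=\sum_i\bigl|\ind{b_i\le x}-\ind{b_i'\le x}\bigr|,\qquad
D(y):=\sum_i\bigl|\ind{y<d_i}-\ind{y<d_i'}\bigr|.
\]
The summands are indicators of intervals of lengths $|b_i-b_i'|$ and $|d_i-d_i'|$, so $\int B+\int D=w$. Since $|st-s't'|\le|s-s'|+|t-t'|$ for $s,t,s',t'\in\{0,1\}$, formula \eqref{eq:count} gives
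\begin{equation}
\label{eq:pointwise}
F(x,y)\le B(x)+D(y)\qquad\text{for all }x\le y.
\end{equation}

Let $u:=\dim M+B+D$, so that $\int u=L+w$. Then $u\ge\dim M$, and $u\ge\dim N$ by \eqref{eq:pointwise} with $x=y$. The rank of a map is at most the dimension of its source and of its target. Hence $\beta^M(x,y)$ and $\beta^N(x,y)$ both lie between $0$ and $\min\{u(x),u(y)\}$, and so does $F(x,y)$. As $F$ is integer-valued, for $1\le p\le2$ we obtain
\[
F(x,y)^p\le F(x,y)^2\le\bigl(B(x)+D(y)\bigr)F(x,y)\le B(x)\,u(y)+u(x)\,D(y).
\]
The integral of the right-hand side over all of $\R^2$ is $(L+w)\,w$. This proves \eqref{eq:main}.

For \eqref{eq:mainR}, note that $d_i'-b_i'\le d_i-b_i+w$, so no bar of either module is longer than $R+w$. Thus $F(x,x+t)=0$ for $t>R+w$, and \eqref{eq:pointwise} gives
\[
\norm{F}_1\le\int_0^{R+w}\!\!\int_\R\bigl(B(x)+D(x+t)\bigr)\,dx\,dt=(R+w)\,w.\qedhere
\]
\end{proof}

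The two by-products reuse this argument.

\begin{proof}[Proof of Proposition~\ref{prop:bottleneck}]
Take $\epsilon$ with $d_B(\Dgm(M),\Dgm(N))<\epsilon<\delta/2$ and a matching that moves every coordinate by at most $\epsilon$. A bar of $N$ matched to the diagonal has length at most $2\epsilon<\delta$, so we may delete all such bars without changing $\beta^N_\delta$. What remains is matched by $m$ pairs, at cost $w\le2m\epsilon$. Now $F\le m$, and no bar is longer than $R+\delta$. By \eqref{eq:pointwise},
\[
\norm{\beta^M_\delta-\beta^N_\delta}_p^p\le m^{p-1}\int_\delta^{R+\delta}\!\!\int_\R\bigl(B(x)+D(x+t)\bigr)\,dx\,dt=m^{p-1}Rw\le2Rm^p\epsilon.
\]
Let $\epsilon$ decrease to the bottleneck distance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
For a morphism $f:P\to Q$ and $x\preceq y$, let $g:=f_y\circ P(x\preceq y)=Q(x\preceq y)\circ f_x$. The two factorizations give, respectively,
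\[
0\le\beta^P(x,y)-\rank g\le\dim\ker f_y,\qquad
0\le\beta^Q(x,y)-\rank g\le\dim\coker f_x.
\]
Therefore $|\beta^P(x,y)-\beta^Q(x,y)|\le\dim\coker f_x+\dim\ker f_y$. (This step of linear algebra also appears in \citealp[Lemma~4.7]{tada}.) Summing along a zigzag of finite cost $w$, we obtain \eqref{eq:pointwise} for all $x\preceq y$, with
\[
B(x):=\sum_j\dim\coker f^j_x,\qquad D(y):=\sum_j\dim\ker f^j_y,\qquad\int(B+D)\,d\mu=w.
\]
The paragraph following \eqref{eq:pointwise} now applies unchanged, with $\mu$ in place of Lebesgue measure, and gives the bound $(L_\mu+w)\,w$. Take the infimum over zigzags.
\end{proof}

\end{document}
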